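# Deterministic ε-Nets for Halfspaces with Polynomial Work per Hyperplane

Claude

*Autonomous unpublished manuscript*

## Abstract

The known deterministic algorithms for computing an $\varepsilon$-net of $n$ hyperplanes in $\mathbb{R}^d$ multiply $n$ by a factor exponential in $d$. The best dependence on $\varepsilon$, about $(1/\varepsilon)^{d/2}$, is due to Chan [*ACM Trans. Algorithms*, 2018]. We show that the exponential cost can be paid once instead of once per hyperplane. On the real RAM with square roots, we first compute $\varepsilon$-nets and $\varepsilon$-approximations of near-optimal size in $d^{O(1)}n\log(1/\varepsilon)+(d/\varepsilon)^{O(d)}$ deterministic time. For $\varepsilon$-nets, we then lower the second term to $d^{O(d)}(1/\varepsilon)^{(1/2+\delta)d+O(1)}$ for any constant $\delta>0$.

## 1 Introduction

This paper is about the deterministic construction of *$\varepsilon$-nets* for halfspace ranges when the dimension is not treated as a constant. Given $n$ hyperplanes in $\mathbb{R}^d$ and $0<\varepsilon\le 1/2$, we want a small subset $R$ such that any point lying above more than $\varepsilon n$ of the hyperplanes lies above a member of $R$. We count comparisons, arithmetic operations, and square roots on a real RAM.

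A random sample is an $\varepsilon$-net with good probability [13], and computing one without randomness is a basic step in derandomizing geometric algorithms. Matoušek [18] showed how to do so in linear time for constant $d$ and $\varepsilon$. The hidden factor was then reduced in a series of papers motivated in part by linear programming, ending with Chan's [3]; see Table 1. Linear programming has recently been solved in strongly polynomial time by other means (see [15]), but that work does not construct nets.

| algorithm | deterministic time |
|---|---|
| Matoušek [16] | $O(n\log\frac1\varepsilon)$ for constant $d$ and $\frac1\varepsilon$ at most a small power of $n$ |
| Chazelle and Matoušek [4] | $O(d)^{3d}(\frac1\varepsilon)^{2d}(\log\frac d\varepsilon)^d\,n$ |
| Brönnimann, Chazelle, and Matoušek [2] | $O(d)^{3d}(\frac1\varepsilon)^{d}(\log\frac d\varepsilon)^d\,n$ |
| Chan [3] | $O(\frac1\varepsilon)^{d/2}(\log^2n\log\frac d\varepsilon)^d\,n^{1.59}$ |
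| this paper (Corollary 2.10) | $d^{O(1)}n\log\frac1\varepsilon+(\frac d\varepsilon)^{O(d)}$ |
| this paper (Theorem 4.5) | $d^{O(1)}n\log\frac1\varepsilon+d^{O(d)}(\frac1\varepsilon)^{(1/2+\delta)d+O(1)}$ |

*Table 1: Time bounds for constructing $\varepsilon$-nets. In the last row, $\delta>0$ is any constant, and the hidden constants may depend on it.*

In the earlier bounds every hyperplane costs time exponential in $d$. (In [16], this cost is hidden in the constant.) The reason is that the *merge-and-reduce* method behind them enumerates the ranges of each small group of the input separately. For linear programming, Clarkson's randomized algorithm [6] showed long ago that the exponential part can be made additive. We ask the same question about deterministic nets: *must the exponential factor multiply $n$?*

We show that it need not. The coefficient of $n$ drops to $d^{O(1)}\log(1/\varepsilon)$, the net has the usual size $O(\frac d\varepsilon\log\frac d\varepsilon)$, and the additive term nearly retains Chan's exponent $d/2$. This last feature appears to be new even when $d$ is a large constant. No polynomial coefficient is possible for abstract set systems given by a subsystem oracle (Section 5).

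There are two limitations. The polynomial in $d$ is large, and we have not tried to optimize it. Also, Chan's algorithm remains faster on small inputs, for example when $n$ and $1/\varepsilon$ are both polynomial in $d$.

The result rests on three ideas:

1. A partition of the input with low crossing number can be *compressed*. We convert it into a cutting, convert the cutting back into a partition, and discard the original. The crossing number barely changes, while the number of cells returns to $d^{O(d)}$. Both conversions use classical tools [5, 16, 20]. Running them in a loop lets us amplify a very weak partition at no cost in size (Section 2).

2. A weak partition comes from a *Forster transform* [10], a tool previously used for point location [14] and centerpoints [9]. The strongly polynomial algorithms for this transform [7, 8] take a number of iterations polynomial in $n$. We modify the iteration of Diakonikolas, Tzamos, and Kane [8] so that a coarse transform takes only $d^{O(1)}$ deterministic passes (Section 3).

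3. A large set can be halved cheaply if it is partitioned first, since errors arise only in the classes that a range crosses [19]. The larger the set, the finer the partition we can afford, and the cruder the halving may be. The savings almost exactly offset the size of the set (Section 4).

## 2 Alternating Between Partitions and Cuttings

Let $D=d+1$. In homogeneous coordinates, a hyperplane becomes a vector $a\in\mathbb{R}^D$, a point becomes a vector $g\in\mathbb{R}^D$, and "strictly above" becomes $\langle a,g\rangle>0$. We therefore take the input to be a multiset $A$ of $n$ nonzero vectors. General position is not assumed. All accuracy parameters lie in $(0,1/2]$.

**Definition 2.1.** Let $V_g(A)=\{a\in A:\langle a,g\rangle>0\}$ and $\rho_g(A)=|V_g(A)|/|A|$. A subset $R\subseteq A$ is an *$\varepsilon$-net* if $V_g(R)\ne\emptyset$ whenever $\rho_g(A)>\varepsilon$. It is an *$\varepsilon$-approximation* if $|\rho_g(R)-\rho_g(A)|\le\varepsilon$ for all $g$.

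The same notions apply to *wedges* $\{a:\langle a,g\rangle>0>\langle a,g'\rangle\}$, which include halfspaces (take $g'=-g$).

**Fact 2.2.** (Chazelle and Matoušek [4]) *Given $s$ vectors in $\mathbb{R}^D$, we can compute an $\alpha$-approximation of size $O(\frac D{\alpha^2}\log\frac D\alpha)$ and an $\alpha$-net of size $O(\frac D\alpha\log\frac D\alpha)$ for wedges in $(D/\alpha)^{O(D)}s$ deterministic time.*

The statement about nets extends to weighted vectors: normalize the total weight to $s$, replace a vector of weight $w$ by $\lceil w\rceil$ copies, and halve $\alpha$.

**Definition 2.3.** A *cell* is the set of all combinations, with strictly positive coefficients, of a list of at most $D$ vectors, its *generators*. A vector *crosses* a cell if it has positive inner product with one generator and negative inner product with another.

A *$\theta$-cutting* for a weighted set of vectors is a collection of cells covering $\mathbb{R}^D\setminus\{0\}$, each crossed by at most a $\theta$ fraction of the weight. The cells may overlap.

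A *partition* of $A$ divides $A$ into *classes* and gives each class a list of cells, each of which contains the class. A vector $g$ crosses a class if it crosses every cell in the list. Let $\mathrm{cross}(g)$ be the total size of the classes crossed by $g$. A *$\theta$-partition* has $\mathrm{cross}(g)\le\theta n$ for all $g$.

If $g$ does not cross a cell, then $\langle g,\cdot\rangle$ has constant sign on it. A trivial example is the *orthant partition*, which classifies vectors by the signs of their coordinates and has at most $3^D$ classes.

**Fact 2.4.**

(a) (Exchange) *Let $\Delta$ and $\sigma$ be cells. If no generator of $\sigma$ crosses $\Delta$, and some $a\in\Delta$ does not cross $\sigma$, then no vector in $\sigma$ crosses $\Delta$.*

(b) (Refinement) *If we partition each class $C$ further and concatenate the lists, the new value of $\mathrm{cross}(g)$ is the sum of its values within the classes $C$ crossed by $g$.*

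(c) (Thinning) *From a partition with $r$ classes, we can extract in linear time a subset $A'$ of size at most $r/\alpha$ with $|\rho_g(A')-\rho_g(A)|\le\mathrm{cross}(g)/n+\alpha$ for all $g$.*

*Proof.* For (a), suppose by symmetry that $\langle a,g\rangle\ge0$ for every generator $g$ of $\sigma$. If such a $g$ were negative on a generator of $\Delta$, it would be positive on none, and so $\langle a,g\rangle<0$. Hence all inner products between generators of the two cells are nonnegative.

Part (b) follows from the definition.

For (c), cut each class into blocks of size $b=\lceil\alpha n/r\rceil$, leaving fewer than $\alpha n$ elements over in total. Keep one element per block. Then $|A'|\le n/b$ and $b|V_g(A')|\ge|V_g(A)|-\mathrm{cross}(g)-\alpha n$. This gives the lower bound on $\rho_g(A')$. The same argument for the complement of $V_g$ gives the upper bound. □

We need cuttings in which a vector can be located in time polynomial in $D$. The following is a variant of Meiser's construction [20].

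**Lemma 2.5.** *Given $s$ weighted vectors, we can compute an $\alpha$-cutting with $(D/\alpha)^{O(D)}$ cells in $(D/\alpha)^{O(D)}s$ time. Afterwards, a cell containing any given nonzero vector can be found in $(D/\alpha)^{O(1)}$ time.*

*Proof.* Compute an $(\alpha/D^2)$-net $N$ for wedges, of size $O(\frac{D^3}\alpha\log\frac D\alpha)$. Let $N^+$ be $N$ together with the standard basis. Group the nonzero vectors into *faces* according to the signs of their inner products with $N^+$.

There are $|N^+|^{O(D)}$ faces, and we can find a representative $p_F$ of each face $F$ in $|N^+|^{O(D)}$ time. To do so, start from the one-dimensional faces, and repeatedly add a one-dimensional representative to a known representative. Store the faces in a trie indexed by sign vectors.

A *chain* is a sequence of faces in which each sign vector arises from the previous one by turning at least one nonzero entry into zero. Along a chain, the span of the members of $N^+$ with sign zero strictly grows. So a chain has at most $D$ faces. It is determined by its first face and a list of fewer than $D$ members of $N^+$ with marked prefixes, so we can enumerate all $|N^+|^{O(D)}$ chains. The representatives of each chain generate one cell.

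No member of $N$ crosses such a cell. Thus each ordered pair of its generators defines a wedge with at most an $\alpha/D^2$ fraction of the weight, and the cell is crossed by at most an $\alpha$ fraction.

To locate $a$, look up its face $F$. Subtract from $a$ the smallest positive multiple of $p_F$ that turns another inner product with $N^+$ into zero. Repeat until the vector vanishes. This expresses $a$ as a positive combination of the representatives of a chain. □

The next two lemmas pass from a partition to a cutting and back. In the first, the size of the output does not depend on the size of the given partition.

**Lemma 2.6.** *Given a $\theta$-partition of $A$ with $r$ classes of known sizes and at most two cells per class, we can compute a $(\theta+\alpha)$-cutting for $A$ with $(D/\alpha)^{O(D)}$ cells in $(D/\alpha)^{O(D)}r$ time.*

*Proof.* Weight each generator by the size of its class, so that the total weight is at most $2Dn$. Compute an $(\alpha/2D)$-cutting for the generators.

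Take a cell $\sigma$ of this cutting and fix $g\in\sigma$. The classes having a generator that crosses $\sigma$ contain at most $\alpha n$ elements. The classes crossed by $g$ contain at most $\theta n$. By Fact 2.4(a), with the roles of the two cells exchanged, no element of any other class crosses $\sigma$. □

**Lemma 2.7.** *Given a nonempty set $G$ of vectors, let $m=\lceil\frac2\alpha\log_2(2|G|)\rceil$. In $(D/\alpha)^{O(1)}n+(D/\alpha)^{O(D)}m|G|$ time, we can compute a partition of $A$ with $(D/\alpha)^{O(D)}m$ classes and one cell per class, with the following property. If $g$ lies in a cell $\sigma$ whose generators belong to $G$, then*

$$\mathrm{cross}(g)\ \le\ |\{a\in A: a\text{ crosses }\sigma\}|+4D\alpha n.$$

*Proof.* If $n<m$, make each vector a class whose cell is its own ray. Otherwise we use iterative reweighting, as in [5, 16]:

```
0. split A into groups A_1, …, A_m of size at most ⌈n/m⌉;  w(g) = 1 for all g ∈ G
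1. for i = 1, …, m {
2.     compute an α-cutting for G with weights w
3.     locate each element of A_i; the elements found in one cell form a class
4.     for each g ∈ G {
5.         f_i(g) = (number of elements of A_i in classes crossed by g) / ⌈n/m⌉
6.         w(g) = w(g) · (1 + f_i(g))
       }
   }
```

Every cell in line 2 is crossed by at most an $\alpha$ fraction of the weight. So each iteration multiplies the total weight by at most $1+\alpha$. Since $1+f\ge2^f$ on $[0,1]$, every $g\in G$ satisfies

$$\sum_if_i(g)\ \le\ \log_2|G|+m\log_2(1+\alpha)\ \le\ 2\alpha m.$$

Hence $\mathrm{cross}(g)\le4\alpha n$ for $g\in G$.

Now let $g\in\sigma$. At most $4D\alpha n$ elements are in classes crossed by a generator of $\sigma$. By Fact 2.4(a), any other element whose class is crossed by $g$ must itself cross $\sigma$. □

These conversions never improve a partition. The improvement comes from the following lemma, proved in Section 3.

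**Lemma 2.8.** *Let $\beta=\frac12(10D)^{-3}$. We can compute a $(1-\beta)$-partition with $D^{O(D)}$ classes and one cell per class in $D^{O(1)}n+D^{O(D)}$ time.*

Applied recursively, this lemma would multiply the number of classes by $D^{O(D)}$ at each of about $1/\beta$ levels. We avoid this by compressing after every level.

**Theorem 2.9.** *We can compute a $\theta$-partition of $A$ with $(D/\theta)^{O(D)}$ classes and one cell per class, as well as a $\theta$-cutting for $A$ with $(D/\theta)^{O(D)}$ cells, in $(D/\theta)^{O(1)}n+(D/\theta)^{O(D)}$ deterministic time.*

*Proof.* Let $\alpha=\beta\theta/(10D)$.

```
Partition(A, θ):
0. Π = the orthant partition of A
1. repeat ⌈(1/β) ln(2/θ)⌉ times {
2.     refine Π by applying Lemma 2.8 to each class
3.     Ξ = the cutting obtained from Π by Lemma 2.6
4.     Π = the partition obtained by Lemma 2.7 from the generators of Ξ
   }
5. return Π
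```

Suppose that an iteration starts with a $\theta'$-partition. Line 2 replaces $\theta'$ by $(1-\beta)\theta'$, and lines 3–4 add at most $\alpha+4D\alpha\le\beta\theta/2$. After $j$ iterations the parameter is at most $(1-\beta)^j+\theta/2$, so at the end it is at most $\theta$.

The size of $\Xi$ is $(D/\theta)^{O(D)}$ regardless of earlier iterations. The same therefore holds for the number of classes after line 4, and after line 2 of the next iteration. Each iteration thus takes $(D/\theta)^{O(1)}n+(D/\theta)^{O(D)}$ time.

For the cutting, apply Lemma 2.6 to a $(\theta/2)$-partition. □

**Corollary 2.10.** *On the real RAM with square roots, we can compute an $\varepsilon$-approximation of size $O(\frac d{\varepsilon^2}\log\frac d\varepsilon)$ and an $\varepsilon$-net of size $O(\frac d\varepsilon\log\frac d\varepsilon)$ for $n$ hyperplanes in $\mathbb{R}^d$ in deterministic time*

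$$d^{O(1)}n\log\tfrac1\varepsilon+(d/\varepsilon)^{O(d)}.$$

*Proof.* Apply Theorem 2.9 with $\theta=1/D$ recursively to depth $\lceil\log_D(4/\varepsilon)\rceil$. This gives an $(\varepsilon/4)$-partition with $(D/\varepsilon)^{O(D)}$ classes within the stated time. Thin it with $\alpha=\varepsilon/4$, and apply Fact 2.2 to the result with $\alpha=\varepsilon/2$. □

## 3 A Weak Partition

In this section we prove Lemma 2.8. We look for a linear map after which the normalized input vectors are not concentrated near any hyperplane. The difficulty is that their distances to a subspace may occur at $n$ wildly different scales, and we cannot afford a pass for each scale. Medians let us skip over many scales at once.

Let $\gamma=(10D)^{-3}$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. We begin with a robust regression lemma in the spirit of Theil's estimator [22].

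**Lemma 3.1.** *Suppose we are given at most $n$ pairs $(v,z)$ of vectors of dimension at most $D$, with $|v|=1$ and $\frac1n\sum vv^T\succeq2\gamma I$. For a matrix $W$, let $q(W)$ be the $\lceil\gamma^2n\rceil$-th largest of the residuals $|z-Wv|$. In $D^{O(1)}n+D^{O(D)}$ time, we can find $W_0$ such that for every $W$,*

$$\|W_0-W\|\le q(W)/\gamma^2\qquad\text{and}\qquad q(W_0)\le q(W)/\gamma^2.$$

*Proof.* We first pack at least $\gamma n$ pairs into disjoint *tuples*, each having at most $D^2$ pairs and satisfying $\sum vv^T\succeq\frac\gamma2I$. Use a grid to put the vectors $v$ into $D^{O(D)}$ buckets of diameter at most $\gamma/8$, and choose one vector from each bucket as its representative.

While fewer than $\gamma n$ pairs have been used, the average of $vv^T$ over the unused pairs is $\succeq\gamma I$. Replacing each $v$ by its representative changes this average by at most $\gamma/4$ in norm. By Carathéodory's theorem, the changed average is a convex combination of the matrices of at most $D^2$ nonempty buckets. Gaussian elimination finds these buckets in $D^{O(D)}$ time.

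Any choice of one unused pair from each of these buckets is a valid tuple, because returning to the actual vectors costs at most another $\gamma/4$. Form such tuples until one of the buckets is empty, and repeat. There are at most $D^{O(D)}$ repetitions.

For each tuple, compute the least-squares fit $(\sum zv^T)(\sum vv^T)^{-1}$. Let $W_0$ be the entrywise median of these fits, found by linear-time selection.

Fix any $W$. There are at least $\gamma n/D^2\ge2\gamma^2n$ tuples, and fewer than $\gamma^2n$ residuals exceed $q(W)$. So a strict majority of the tuples contain no such residual. The fit of each of these differs from $W$ by $(\sum(z-Wv)v^T)(\sum vv^T)^{-1}$, which has norm at most $2D^2q(W)/\gamma$. The same bound then holds for every entry of $W_0-W$. Thus $\|W_0-W\|\le2D^3q(W)/\gamma$. Both claims follow, since $q(W_0)\le q(W)+\|W_0-W\|$ and $1+2D^3/\gamma\le1/\gamma^2$. □

**Lemma 3.2.** *In $D^{O(1)}n+D^{O(D)}$ time, we can find $A'\subseteq A$ with $|A'|\ge n/2$, a subspace $E\supseteq A'$, and an isomorphism $\Lambda:E\to\mathbb{R}^k$ such that the unit vectors $u=\Lambda a/|\Lambda a|$ satisfy $\frac1{|A'|}\sum_{a\in A'}uu^T\succeq2\gamma I$.*

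*Proof.* We maintain a list of unit vectors $u$, normalizing after every linear map. Within the proof, $n$ is the current length of the list, $\mathbf E$ denotes its average, and $\Sigma=\mathbf E\,uu^T$. As in [8], the potential is $\|\Sigma\|_F^2\in[0,1]$.

Each iteration will either stop, lower the potential by at least $\gamma^{30}$, or lower the dimension while discarding at most a $1/(2D)$ fraction of the vectors. This gives at most $D(\gamma^{-30}+1)$ iterations, and at least half of the vectors survive.

*Setting up an iteration.* Rotate so that the off-diagonal part of $\Sigma$ has Frobenius norm at most $\gamma^{15}$. This takes $O(D^2\log D)$ Jacobi rotations, since each multiplies the squared norm of that part by at most $1-1/D^2$ [11].

Some diagonal entry is at least $1/D\ge3D\gamma$. Hence one of the intervals $[\lambda,\lambda+3\gamma)$ with $\lambda\in\{0,3\gamma,\ldots,3(D-1)\gamma\}$ contains no diagonal entry. If no diagonal entry is below $\lambda$, then $\Sigma\succeq2\gamma I$ and we stop.

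Otherwise write $u=(x,y)$, where $y$ consists of the coordinates whose diagonal entries are below $\lambda$. Then $\mathbf E|y|^2\le3D^2\gamma$. Define $\mu\ge 0$ by $\mu^2=\mathbf E|x|^2|y|^2$, and note that $\mathbf E|x||y|\le\mu$.

Any symmetric matrix within $\gamma$ of the diagonal part of $\Sigma$ has diagonal blocks $X\succeq(\lambda+2\gamma)I$ and $Y\preceq(\lambda+\gamma)I$. If $P,Q\succeq0$ both have trace $\tau$, expanding the squares gives, for any $Z$,

$$\left\|\begin{pmatrix}X-P&Z^T\\Z&Y+Q\end{pmatrix}\right\|_F^2\ \le\ \|X\|_F^2+\|Y\|_F^2-2\gamma\tau+2\tau^2+2\|Z\|_F^2.\tag{1}$$

*Case 1: $\mu\ge\gamma^{13}$.* Multiply $y$ by $\sqrt{1+\gamma^2}$. The new $\Sigma$ has the form in (1), where $X$ and $Y$ are the old diagonal blocks and

$$\tau=\mathbf E\,\frac{\gamma^2|x|^2|y|^2}{1+\gamma^2|y|^2}\in[\gamma^2\mu^2/2,\ \gamma^2\mu^2].$$

Each term $yx^T$ is multiplied by a factor within $\gamma^2$ of 1. So $\|Z\|_F\le\gamma^{15}+\gamma^2\mu\le2\gamma^2\mu$. The potential drops by at least $(\gamma^3-10\gamma^4)\mu^2\ge\gamma^{30}$.

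*Case 2: $\mu<\gamma^{13}$.* Call $u$ *flat* if $|y|\le|x|$, and *steep* otherwise. At most a $6D^2\gamma$ fraction is steep. For flat $u$, let $v=x/|x|$ and $z=y/|x|$, so that $|z|\le2|x||y|$.

Let $\bar\Sigma$ be the matrix obtained by replacing each flat vector by $(v,0)$ and each steep vector by $(0,y/|y|)$. Unit vectors at angle $\varphi$ satisfy $\|uu^T-u'u'^T\|_F=\sqrt2\sin\varphi$, and here $\sin\varphi=\min(|x|,|y|)\le\sqrt2|x||y|$. So $\|\bar\Sigma-\Sigma\|_F\le2\mu$, and (1) applies to the blocks of $\bar\Sigma$. In particular $\frac1n\sum_{\rm flat}vv^T\succeq2\gamma I$.

Apply Lemma 3.1 to the pairs $(v,z)$, and let $q=q(W_0)$. Call a flat vector an *inlier* if $|z-W_0v|\le q$. Fewer than $\gamma^2n$ flat vectors are not inliers.

If $q=0$, the inliers lie in the proper subspace $y=W_0x$. We keep only them, with coordinates $x$. The fraction discarded is at most $6D^2\gamma+\gamma^2\le1/(2D)$.

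If $q>0$, let $W$ be the least-squares fit of the inliers, let $t=\gamma^2/q$, and apply the map

$$(x,y)\ \mapsto\ (x,\ t(y-Wx)).$$

A flat vector acquires the direction $(v,w)$, where $w=t(z-Wv)$. The inliers satisfy $\frac1n\sum vv^T\succeq\gamma I$, so $\|W-W_0\|\le q/\gamma$. We therefore have three properties:

- the inliers satisfy $\sum wv^T=0$, by the normal equations;
- each inlier has $|w|\le2\gamma$;
- at least $\gamma^2n$ flat vectors have $|w|\ge\gamma^4$, since $q(W)\ge\gamma^2q$ by Lemma 3.1.

The steep vectors hardly move. Markov's inequality gives $q(0)\le2\mu/\gamma^2$, so Lemma 3.1 bounds both $q$ and $\|W_0\|$ by $2\mu/\gamma^4$. Hence $t\ge1$ and $\|W\|\le1$. The new direction $(x/t,\,y-Wx)$ of a steep vector thus makes an angle with $(0,y)$ whose sine is at most $\sqrt2|x|/|y|\le2\sqrt2|x||y|$.

It follows that the new $\Sigma$ is within Frobenius distance $4\mu$ of a matrix of the form in (1), where $X$ and $Y$ are the blocks of $\bar\Sigma$ and

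$$\tau=\frac1n\sum_{\rm flat}\frac{|w|^2}{1+|w|^2},\qquad Z=\frac1n\sum_{\rm flat}\frac{wv^T}{1+|w|^2}.$$

The second and third properties give $\gamma^{10}/2\le\tau\le5\gamma^2$. After subtracting $\frac1n\sum wv^T=0$, the inliers contribute at most $2\gamma\tau$ to $\|Z\|_F$. By Cauchy–Schwarz, the other flat vectors contribute at most $\gamma\sqrt\tau$. So $\|Z\|_F\le3\gamma\sqrt\tau$.

Inequality (1) now gives a decrease of at least $(2\gamma-28\gamma^2)\tau\ge\gamma^{11}/2$. All the matrices have Frobenius norm at most 1, so the errors $2\mu$ and $4\mu$ change the potential by at most $12\mu<12\gamma^{13}$. The net decrease exceeds $\gamma^{30}$. □

*Proof of Lemma 2.8.* Apply Lemma 3.2, and put $A\setminus A'$ in orthant classes. For each remaining unit vector $u\in\mathbb{R}^k$, let $j$ be a coordinate of largest magnitude and let $\bar u=u/|u_j|$.

Define a grid point $o$ by keeping coordinate $j$ of $\bar u$ and lowering every other coordinate to the largest multiple of $\gamma$ strictly below it. Then $\bar u$ lies in the cell generated by $o$ and the points $o+k\gamma e_i$ for $i\ne j$. All these generators are within distance $2D\gamma<\sqrt\gamma$ of $\bar u$. Form one class for each of the $D^{O(D)}$ pairs $(j,o)$, and map its cell back by $\Lambda^{-1}$.

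If $g$ vanishes on $E$, it crosses none of these cells. Otherwise it acts on $\mathbb{R}^k$ as a positive multiple of a unit vector $g'$. The average of $\langle g',u\rangle^2$ is at least $2\gamma$, so at least $\gamma|A'|\ge\beta n$ vectors have $|\langle g',\bar u\rangle|\ge|\langle g',u\rangle|\ge\sqrt\gamma$. Their cells are not crossed. □

## 4 A Smaller Additive Term for Nets

We now bring the exponent of $1/\varepsilon$ down to about $d/2$. As in Chan's algorithm [3], the saving comes from restricting attention to shallow ranges. We use versions of Matoušek's shallow partitions and shallow cuttings [17], with the dependence on $D$ made explicit.

Call a cell from Lemma 2.5 *clean* if no vector of the net $N$ has positive inner product with any of its generators.

**Fact 4.1.** *A nonzero vector $g$ with $V_g(N)=\emptyset$ is located in a clean cell. There are at most $D^{O(D)}(|N|+D)^{d/2}$ clean cells.*

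*Proof.* Signs along a chain can only turn into zero, which gives the first claim.

A clean chain is a chain of faces of the intersection of a closed orthant with $\{g:V_g(N)=\emptyset\}$. This intersection is a cone over a polytope of dimension at most $d$ with at most $|N|+D$ facets. For a given dimension and number of facets, the dual of a cyclic polytope has the most complete flags [1]. It has $O((|N|+D)^{\lfloor d/2\rfloor})$ vertices and at most $d!$ flags per vertex. Finally, there are $2^D$ orthants and at most $2^D$ subchains of each flag. □

Let $K=D^c$, where the constant integer $c\ge1$ will be chosen according to $\delta$. Let $\kappa=K^{-c_0}$ for a sufficiently large absolute constant $c_0$. The next two lemmas each build a tree whose degree is at most an integer $S\ge2$ of the form

$$S=D^{O(D)}(K\log K)^{d/2}K^{O(1)}.\tag{2}$$

Until the last step of this section, all hidden constants are absolute.

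**Lemma 4.2.** *For any integer $i\ge0$, we can divide $A$ into at most $S^i$ classes in $K^{O(1)}n(i+1)+K^{O(D)}S^i$ time, so that for every $g$, the classes crossed by $g$ have total size*

$$\mathrm{cross}(g)\ \le\ n/K^i+2|V_g(A)|/\kappa.$$

For $i=0$, there is one class with an empty list, and it counts as crossed.

*Proof.* It suffices to obtain at most $S$ classes with $\mathrm{cross}(g)\le n/K+|V_g(A)|/\kappa$. Indeed, under repeated refinement, Fact 2.4(b) shows that the crossed size $x$ is replaced by at most $x/K+|V_g(A)|/\kappa$ at each level. The desired inequality is trivial when $\rho_g(A)>\kappa$, so we need only consider nonzero $g$ with $\rho_g(A)\le\kappa$.

Compute a $\kappa$-partition and a $\kappa$-cutting $\Xi$ by Theorem 2.9. For each generator $g'$ of $\Xi$, add up the sizes of the uncrossed classes on which $g'$ is positive. This underestimates $|V_{g'}(A)|$ by at most $\kappa n$. Let $G$ consist of the generators whose estimate is at most $2\kappa n$. Every $g'\in G$ has $\rho_{g'}(A)\le3\kappa$.

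Suppose that $\rho_g(A)\le\kappa$ and $g\in\sigma\in\Xi$. An element that is positive on a generator of $\sigma$ either crosses $\sigma$ or belongs to $V_g(A)$. So all generators of $\sigma$ are in $G$. In particular, if $G$ is empty, the orthant partition will do.

Otherwise run Lemma 2.7 with $\alpha=1/(8DK)$. It uses $m=O(c_0K^4)$ cuttings, each with a net $N\subseteq G$ of size at most $\nu=O(D^4K\log K)$. Move to orthant classes all elements that are positive on a vector in the net for their group. At most $3m\nu\kappa n$ elements are moved. The others lie in clean cells, so Fact 4.1 bounds the number of classes by $S$. For the vectors $g$ under consideration,

$$\mathrm{cross}(g)\ \le\ \kappa n+4D\alpha n+3m\nu\kappa n\ \le\ n/K$$

when $c_0$ is large enough. □

Next, we approximate all ranges of a small set from the inside, as in the Mnets of Mustafa and Ray [21].

**Lemma 4.3.** *Given a set $B$ of $b$ vectors, an integer $j\ge0$, and $\eta\le1/2$, we can compute a family of at most $M_j=(K/\eta)^{O(D)}S^j$ test sets in $O(M_jb)$ time, such that for every $g$, some test set $T\subseteq V_g(B)$ satisfies*

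$$|T|\ \ge\ (1-\eta)|V_g(B)|-b/K^j.$$

*Proof.* Include the empty set, and build a tree of depth $j$ whose nodes are subsets $C\subseteq B$, starting from $B$. At each nonempty internal node we do two things.

First, compute an $\eta\kappa$-cutting for $C$ by Lemma 2.5. For each cell, output the set of elements of $C$ that are positive throughout the cell. This handles every $g$ with $V_g(B)\subseteq C$ and $\rho_g(C)\ge\kappa$, because only elements crossing the cell of $g$ are missed.

Second, we create at most $S$ children of size at most $|C|/K$, such that one of them contains $V_g(C)$ whenever $\rho_g(C)<\kappa$. Compute a $\kappa$-approximation $R$ of $C$, of size $K^{O(1)}$. Then repeat the following $\lfloor2\kappa|R|\rfloor+1$ times: build a $(1/K)$-cutting for what remains of $R$, and remove its net from $R$. Each net has size at most $\nu=O(D^4K\log K)$. For each clean cell of each cutting, create a child consisting of the elements of $C$ that are positive on at least one generator.

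If $\rho_g(C)<\kappa$, then $|V_g(R)|\le2\kappa|R|$, so one of the disjoint nets avoids $V_g(R)$. Hence a nonzero $g$ lies in a clean cell, whose child contains $V_g(C)$.

For a generator $p$ of a clean cell, the net property and the bound on the number of removed elements give

$$\rho_p(C)\ \le\ \frac1{KD^2}+2\kappa\nu+\kappa\ \le\ \frac1{KD}.$$

So each child has size at most $|C|/K$. Fact 4.1 bounds the number of children by $S$.

Any nonzero $g$ is thus either handled at an internal node or has $V_g(B)$ contained in a node of size at most $b/K^j$. In the latter case, and for $g=0$, the empty set suffices. □

**Lemma 4.4.** *If $b$ is even and $b\ge K^j\ln M_j/\eta$, we can find $B'\subset B$ of size $b/2$ in $O(M_jb)$ time such that for every $g$,*

$$2|V_g(B')|\ \ge\ (1-2\eta)|V_g(B)|-2b/K^j.$$

*Proof.* We use the method of conditional probabilities. Pair up $B$ arbitrarily, give each test set weight 1, and choose one element from each pair in turn. When a test set contains exactly one element of the pair, multiply its weight by $1-\eta$ if that element is chosen, and by $1+\eta$ otherwise. One of the two choices does not increase the total weight, and we make that choice.

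A test set $T$ with $h$ factors of the first kind and $l$ of the second has $(1-\eta)^h(1+\eta)^l\le M_j$. Using $\ln(1+\eta)\ge\frac\eta{1+\eta}$ and $\ln\frac1{1-\eta}\le\frac\eta{1-\eta}$, we get $2h\ge(1-\eta)(h+l)-\ln M_j/\eta$. Pairs contained in $T$ are halved exactly. So $2|T\cap B'|\ge(1-\eta)|T|-b/K^j$, and the claim follows from Lemma 4.3. □

**Theorem 4.5.** *Fix any constant $\delta>0$. On the real RAM with square roots, we can compute an $\varepsilon$-net of size $O(\frac d\varepsilon\log\frac d\varepsilon)$ for $n$ hyperplanes in $\mathbb{R}^d$ in deterministic time*

$$d^{O(1)}n\log\tfrac1\varepsilon+d^{O(d)}(1/\varepsilon)^{(1/2+\delta)d+O(1)}.$$

*The constant in the exponent of $1/\varepsilon$ is absolute, and the other hidden constants may depend on $\delta$.*

*Proof.* Let $1/\eta=\Theta(D\log(K/\varepsilon))$, with a sufficiently large constant. Set

$$L=\lceil\log_K(1/\varepsilon)\rceil,\qquad L_0=\lceil\log_K(1/(\eta\kappa))\rceil,\qquad J=L+L_0,$$

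and let $b$ be the least even integer that is at least $K^J\ln M_J/\eta$. Note that $\ln M_J=O(D\log(K/\varepsilon))$ and $b=(K/\eta)^{O(1)}/\varepsilon$.

```
Net(A, ε):
0. partition A by Lemma 4.2 with i = L, and refine each class by a (κ/40)-partition
1. replace A by the subset obtained by thinning with α = ε/40
2. while b ≤ ηε|A| {
3.     i = the largest integer at most L with b·S^i ≤ ηε|A|
4.     partition A by Lemma 4.2 with this i
5.     cut each class into groups of size b, discarding the leftovers
6.     halve each group by Lemma 4.4 with j = J − i;  A = the union of the halves
   }
7. compute test sets for A by Lemma 4.3 with j = J
8. return a greedy hitting set for the test sets of size at least ε|A|/3
```

*Correctness.* Fix $g$ whose density $\rho_g$ in the input exceeds $\varepsilon$. After line 0, we have $\mathrm{cross}(g)\le(\varepsilon+2\rho_g)n/40$. So after line 1, the density is at least $0.9\varepsilon$, and

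$$|A|\le K^{O(D)}S^L/\varepsilon.\tag{3}$$

The loop therefore has $O(D\log(K/\varepsilon))$ iterations, which is at most $1/(40\eta)$ by the choice of $\eta$.

Consider an iteration that starts with $\rho_g(A)\ge\varepsilon/2$ and produces $A'$. Line 5 discards at most $\eta\varepsilon|A|$ elements. Groups in uncrossed classes are halved with no error, and there are at most $\mathrm{cross}(g)/b$ other groups. By Lemmas 4.2 and 4.4,

$$\begin{aligned}2|V_g(A')|&\ \ge\ (1-2\eta)|V_g(A)|-\eta\varepsilon|A|-\frac2{K^{J-i}}\left(\frac{|A|}{K^i}+\frac{2|V_g(A)|}\kappa\right)\\&\ \ge\ (1-6\eta)|V_g(A)|-3\eta\varepsilon|A|\ \ge\ (1-12\eta)|V_g(A)|.\end{aligned}$$

Since $|A'|\le|A|/2$, the density falls by a factor of at most $1-12\eta$. By induction it stays above $0.9\cdot0.7\,\varepsilon>\varepsilon/2$ throughout the loop.

In line 7, the set $V_g(A)$ thus contains a test set of size at least $\varepsilon|A|/3$, which line 8 hits. The greedy algorithm picks $O(\frac1\varepsilon\log M_J)=O(\frac D\varepsilon\log\frac K\varepsilon)$ elements.

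*Running time.* Lines 0–1 take $K^{O(1)}nL+K^{O(D)}S^L$ time.

In every iteration, $|A|\le(K/\eta)^{O(D)}S^i/\varepsilon^2$. This follows from the maximality of $i$ when $i<L$, and from (3) when $i=L$. Line 6 costs $O(M_{J-i})=(K/\eta)^{O(D)}S^{L-i}$ per element. The factors $S^i$ and $S^{-i}$ cancel, so line 6 takes $(K/\eta)^{O(D)}S^L/\varepsilon^2$ time. Line 4 fits within the same bound.

Lines 7–8 work on fewer than $b/(\eta\varepsilon)$ elements. The total time is therefore

$$K^{O(1)}nL+(K/\eta)^{O(D)}S^L\varepsilon^{-O(1)}.$$

Finally, choose $c$ so large that (2) gives $S\le K^{(1/2+\delta/2)d+O(1)}$. Then $S^L\le S\cdot(1/\varepsilon)^{(1/2+\delta/2)d+O(1)}$. With constants depending on $\delta$, we also have $S(K/\eta)^{O(D)}\le d^{O(d)}(1/\varepsilon)^{\delta d/2}$ and $K^{O(1)}L=d^{O(1)}\log(1/\varepsilon)$. This proves the bound. □

## 5 Remarks

In homogeneous coordinates, the results apply equally to points and halfspace ranges. By the standard lifting, they also apply to points and balls, with $d$ increased by one.

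The partition in Corollary 2.10 gives a deterministic data structure for simplex range counting with no exponential factor in its bounds. It has $d^{O(1)}n\log n$ preprocessing time, $O(dn)$ space, and $d^{O(1)}n^{1-\Omega(1/d)}$ query time. Choose an $\varepsilon$-partition with $\varepsilon=Dn^{-\Theta(1/D)}$, so that the additive term and the total number of cells are at most $\sqrt n$. To answer a query, scan the classes crossed by its bounding hyperplanes, and test one element of every other class. If this $\varepsilon$ exceeds $1/2$, scanning the whole input already meets the bound.

The algorithms in [2, 4] need only a *subsystem oracle*, which lists the traces of the ranges on a given subset. A polynomial coefficient of $n$ is impossible in that model. Let the ranges be all sets of size at most $d$, and suppose that a deterministic algorithm returns a $(1/4)$-net of size at most $n/4$. If its queries of size greater than $d$ cover fewer than $n/4$ elements, then the elements outside those queries and outside the net can be added as one more range. This changes no answer, keeps the VC-dimension at most $d+1$, and defeats the net. Otherwise the oracle's answers list $\Omega(2^dn/d)$ sets in total.

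Our algorithms use more than orientation tests, and we make no claim about the bit lengths of intermediate numbers. We do not know whether the factor $d^{O(d)}$ in Theorem 4.5 can be reduced to $2^{O(d)}$. We also do not settle whether small nets can be built deterministically in time polynomial in $n$, $d$, and $1/\varepsilon$, a question mentioned by Har-Peled and Jones [12].

## References

[1] L. J. Billera and R. Ehrenborg. Monotonicity of the cd-index for polytopes. *Mathematische Zeitschrift*, 233:421–441, 2000.

[2] H. Brönnimann, B. Chazelle, and J. Matoušek. Product range spaces, sensitive sampling, and derandomization. *SIAM Journal on Computing*, 28(5):1552–1575, 1999.

[3] T. M. Chan. Improved deterministic algorithms for linear programming in low dimensions. *ACM Transactions on Algorithms*, 14(3), 2018.

[4] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms*, 21(3):579–597, 1996.

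[5] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete and Computational Geometry*, 4:467–489, 1989.

[6] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

[7] D. Dadush and A. Ramachandran. Strongly polynomial frame scaling to high precision. arXiv:2402.04799, 2024.

[8] I. Diakonikolas, C. Tzamos, and D. M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In *Proceedings of the 55th ACM Symposium on Theory of Computing*, 2023.

[9] K. Dutta and S. Dutta. Centerpoints, Tverberg partitions and colorful choices via Forster decomposition. arXiv:2612.19446, 2026.

[10] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625, 2002.

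[11] G. H. Golub and C. F. Van Loan. *Matrix Computations*. Johns Hopkins University Press, fourth edition, 2013.

[12] S. Har-Peled and M. Jones. A note on stabbing convex bodies with points, lines, and flats. arXiv:2007.09874, 2020.

[13] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete and Computational Geometry*, 2:127–151, 1987.

[14] D. M. Kane, S. Lovett, and S. Moran. Generalized comparison trees for point-location problems. arXiv:1804.08237, 2018.

[15] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026. Improves the first such algorithm, due to OpenAI (2026).

[16] J. Matoušek. Efficient partition trees. *Discrete and Computational Geometry*, 8:315–334, 1992.

[17] J. Matoušek. Reporting points in halfspaces. *Computational Geometry: Theory and Applications*, 2(3):169–186, 1992.

[18] J. Matoušek. Approximations and optimal geometric divide-and-conquer. *Journal of Computer and System Sciences*, 50(2):203–208, 1995.

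[19] J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13(4):455–466, 1993.

[20] S. Meiser. Point location in arrangements of hyperplanes. *Information and Computation*, 106(2):286–303, 1993.

[21] N. H. Mustafa and S. Ray. ε-Mnets: hitting geometric set systems with subsets. *Discrete and Computational Geometry*, 57(3):625–640, 2017.

[22] H. Theil. A rank-invariant method of linear and polynomial regression analysis. *Indagationes Mathematicae*, 12, 1950.
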